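\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\cond}{cond}

\begin{document}
\title{\textbf{A short proof of local convergence of the inexact Newton method under a majorant condition in Riemannian manifolds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the theorem of Bittencourt and Ferreira on the inexact Newton method with a fixed relative residual tolerance for vector fields on complete Riemannian manifolds. The proof rests on the observation that the inequality which makes the singularity unique also controls the residual. Neither the condition number at the iterates nor the length of the exact Newton step has to be estimated. The same argument removes a factor from the error bounds and enlarges the admissible ball of starting points.

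\medskip
\noindent
{\bf Keywords:} Inexact Newton method, majorant condition, local convergence, Riemannian manifold.
\end{abstract}

\section{Introduction}\label{sec:int}
Each iteration of Newton's method requires the solution of a linear equation. The inexact method of Dembo, Eisenstat and Steihaug \cite{DES} accepts any approximate solution whose relative residual is below a given tolerance. A quantitative local theory must say how large the tolerance may be, how close to the solution one has to start, and how fast the error decreases. In linear spaces these questions are treated in \cite{ChenLi, FG, Morini}.

On Riemannian manifolds, Newton's method for singularities of vector fields is studied in \cite{ABM, DPM, FSv}, and its local analysis under a majorant condition is due to Ferreira and Silva \cite{FSi}. Bittencourt and Ferreira \cite[Theorem~4]{BF} extended that analysis to the inexact method. For other work on inexact methods in this setting, see \cite{AM} and, for generalized equations, \cite{LSYZ}.

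The proof in \cite{BF}, which is the only proof of that theorem known to us, follows the scheme of \cite{FG}. It quotes from \cite{FSi} a bound on the inverse of the covariant derivative, a bound on the linearization error, and the uniqueness of the singularity $p_*$. It then controls the residual at a point $p$ through
\[
\|X(p)\|\leq \|\nabla X(p)\|\,\|\nabla X(p)^{-1}X(p)\|.
\]
This calls for two more lemmas, one comparing the condition numbers of $\nabla X(p)$ and $\nabla X(p_*)$ and one bounding the exact Newton step. The iteration is then described by a family of maps, and convergence is obtained by contradiction.

We observe that the detour through the Newton step is unnecessary. Uniqueness is proved by comparing $X(p)$ with its linear approximation at $p_*$, which bounds $X(p)$ away from zero. The same comparison bounds $X(p)$ from above, and this upper bound matches the tolerance prescribed in the theorem. Thus the two additional lemmas disappear, and the theorem follows from two estimates of a single integral and the triangle inequality. No result of \cite{BF} or \cite{FSi} is assumed in the proof, and the conclusion is slightly stronger than the original one.

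The ingredients have precedents. The two integral estimates and the facts about the majorant function are standard for the exact method; see \cite{F09, F11, FSi, Wang}. Bounding the residual by an expansion at the solution goes back to \cite{DES}, where no explicit radius is given. Our contribution is to combine them so that they yield the whole theorem of \cite{BF}, with its constants.

Section~\ref{sec:not} fixes the notation and Section~\ref{sec:main} states the theorem. The estimates are derived in Section~\ref{sec:pre} and the proof is finished in Section~\ref{sec:seq}. Section~\ref{sec:spec} lists the constants for two majorant functions, and Section~\ref{sec:fin} comments on the injectivity radius.

\section{Notation and auxiliary results}\label{sec:not}
We use only elementary Riemannian geometry, as in \cite{doCarmo}. The setting is that of \cite{BF}: $\M$ is a connected, complete, finite-dimensional Riemannian manifold with distance $d$ and Levi-Civita connection $\nabla$. By the Hopf--Rinow theorem, any two points are joined by a minimizing geodesic. We write $B_r(p)$ for the open ball, $r_p$ for the injectivity radius at $p$, and $\cond(A):=\|A\|\|A^{-1}\|$ for an invertible operator $A$.

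Parallel transport along a curve $\zeta$ from $\zeta(a)$ to $\zeta(b)$ is a linear isometry, denoted by $P_{\zeta,a,b}$. For a $C^1$ vector field $X$ put $\nabla X(p)v:=\nabla_vX$. Then
\begin{equation}\label{eq:der}
\frac{d}{d\tau}\,P_{\zeta,\tau,0}X(\zeta(\tau))=P_{\zeta,\tau,0}\nabla X(\zeta(\tau))\,\zeta'(\tau).
\end{equation}
Indeed, if $X\circ\zeta=\sum_i x_iE_i$ in a parallel frame $\{E_i\}$, both sides equal $\sum_i x_i'(\tau)E_i(0)$.

Curvature enters only through the following constant, used in \cite{BF}; compare \cite{DPM}.

\begin{definition}\label{def:K}
For $p\in\M$, let $K_p$ be the supremum of $d(\exp_qu,\exp_qw)/\|u-w\|$ over all $q\in B_{r_p}(p)$ and all distinct $u,w\in T_q\M$ with $\|w\|\leq r_p$ and $\|u-w\|\leq r_p$.
\end{definition}
Taking $q=p$, $w=0$ and $u$ small shows that $K_p\geq1$.

\section{Local analysis for the inexact Newton method}\label{sec:main}
The theorem of Bittencourt and Ferreira is the case $\lambda=1+\vartheta$ of the following statement.

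\begin{theorem}\label{th:main}
Let $X$ be a $C^1$ vector field on an open set $\Omega\subseteq\M$, and let $p_*\in\Omega$ be a zero of $X$ at which $\nabla X(p_*)$ is invertible. Fix $R>0$ and set $\kappa:=\sup\{t\in[0,R):B_t(p_*)\subset\Omega\}$. Assume that a $C^1$ function $f:[0,R)\to\mathbb{R}$ satisfies
\begin{multline}\label{eq:maj}
\left\|\nabla X(p_*)^{-1}\left[P_{\zeta,1,0}\nabla X(p)-P_{\zeta,\tau,0}\nabla X(\zeta(\tau))P_{\zeta,1,\tau}\right]\right\|\\
\leq f'(d(p_*,p))-f'(\tau d(p_*,p))
\end{multline}
whenever $\tau\in[0,1]$, $p\in B_\kappa(p_*)$ and $\zeta:[0,1]\to\M$ is a minimizing geodesic from $p_*$ to $p$, and that
\begin{itemize}
\item[{\bf h1)}] $f(0)=0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f'$ is strictly increasing.
\end{itemize}
Fix $0\leq\vartheta<1/K_{p_*}$ and $\lambda\geq1$, and define
\begin{gather*}
\nu:=\sup\{t\in[0,R):f'(t)<0\},\qquad \sigma:=\sup\{t\in(0,\kappa):f(t)<0\},\\
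g(0):=0,\qquad g(t):=\frac{|t-f(t)/f'(t)|}{t}\quad\text{for }0<t<\nu,\\
\rho:=\sup\{\delta\in(0,\nu):\lambda g(t)+\vartheta<1/K_{p_*}\text{ for all }t\in(0,\delta)\},\qquad
r:=\min\{\kappa,\rho,r_{p_*}\}.
\end{gather*}
Let $p_0\in B_r(p_*)\setminus\{p_*\}$, and let the tolerance $\theta$ satisfy
\begin{equation}\label{eq:tol}
0\leq\cond(\nabla X(p_*))\,\theta\leq\vartheta\big/\left[2/|f'(d(p_*,p_0))|-1\right].
\end{equation}
Then the iteration
\begin{equation}\label{eq:it}
p_{k+1}=\exp_{p_k}S_k,\qquad \|X(p_k)+\nabla X(p_k)S_k\|\leq\theta\|X(p_k)\|,\qquad k=0,1,\ldots,
\end{equation}
is well defined for every choice of the steps $S_k\in T_{p_k}\M$ allowed by \eqref{eq:it}. It stays in $B_r(p_*)$ and converges $Q$-linearly to $p_*$, which is the only zero of $X$ in $B_\sigma(p_*)$. The errors $t_k:=d(p_*,p_k)$ satisfy
\begin{equation}\label{eq:rate}
t_{k+1}\leq K_{p_*}\left[\lambda g(t_k)+\vartheta\right]t_k,\qquad k=0,1,\ldots.
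\end{equation}
If moreover
\begin{itemize}
\item[{\bf h3)}] $f'$ is convex,
\end{itemize}
then
\begin{equation}\label{eq:rate2}
t_{k+1}\leq K_{p_*}\left[\lambda\frac{g(t_0)}{t_0}\,t_k+\vartheta\right]t_k\leq K_{p_*}\left[\lambda g(t_0)+\vartheta\right]t_k,\qquad k=0,1,\ldots.
\end{equation}
\end{theorem}

\begin{remark}
The parameter $\lambda$ is included only for comparison with \cite{BF}. The choice $\lambda=1$ gives the largest radius and the smallest error bounds, so the factor $1+\vartheta$ in \cite{BF} can be deleted. If $\vartheta=0$, then $\theta=0$ and \eqref{eq:rate2} expresses the quadratic convergence of the exact method.
\end{remark}

In the next two sections the hypotheses of Theorem~\ref{th:main} are in force, {\bf h3} being used only where it is named.

\section{Preliminary results}\label{sec:pre}
\subsection{The majorant function}

\begin{proposition}\label{pr:f}
The numbers $\kappa$, $\nu$, $\sigma$, $\rho$ are positive, and:
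\begin{itemize}
\item[(i)] $f(t)\leq tf'(t)$ on $[0,R)$, and $f<0$ on $(0,\sigma)$;
\item[(ii)] $g$ is continuous on $[0,\nu)$, and $K_{p_*}[\lambda g+\vartheta]<1$ on $[0,\rho)$;
\item[(iii)] under {\bf h3}, $g(t)/t$ is nondecreasing on $(0,\nu)$.
\end{itemize}
\end{proposition}
\begin{proof}
We have $\kappa>0$ because $\Omega$ is open, and $\nu>0$ because $f'(0)=-1$. On $[0,\nu)$ the function $|f'|=-f'$ is positive and decreasing. The mean $f(t)/t=\int_0^1f'(\tau t)\,d\tau$ increases with $t$, is at most $f'(t)$, and tends to $-1$ as $t\to0$. This gives $\sigma>0$, item (i), and
\begin{equation}\label{eq:g}
|f'(t)|\,g(t)=f'(t)-\frac{f(t)}{t}=\int_0^1\left[f'(t)-f'(\tau t)\right]d\tau,\qquad 0<t<\nu.
\end{equation}
Hence $g(t)\to0$ as $t\to0$, which gives $\rho>0$ and (ii). If $f'$ is convex, then $[f'(t)-f'(\tau t)]/t$ is nonnegative and nondecreasing in $t$, being $1-\tau$ times the slope of $f'$ over $[\tau t,t]$. So (iii) follows on dividing \eqref{eq:g} by $t|f'(t)|$.
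\end{proof}

\subsection{Relationship between the majorant function and the vector field}
Let $p\in B_\kappa(p_*)$, put $t:=d(p_*,p)$, and choose a minimizing geodesic $\zeta:[0,1]\to\M$ from $p_*$ to $p$. We work in the single space $T_{p_*}\M$, setting $A:=\nabla X(p_*)$ and
\[
v:=\zeta'(0),\qquad y:=A^{-1}P_{\zeta,1,0}X(p),\qquad D_\tau:=A^{-1}P_{\zeta,\tau,0}\nabla X(\zeta(\tau))P_{\zeta,0,\tau}.
\]
Thus $\|v\|=t$, and $D_0$ is the identity $I$. Since parallel transport is an isometry, \eqref{eq:maj} gives
\begin{equation}\label{eq:D}
\|D_1-D_\tau\|\leq f'(t)-f'(\tau t),\qquad \|D_\tau-I\|\leq f'(\tau t)+1,\qquad \tau\in[0,1].
\end{equation}
The first inequality is \eqref{eq:maj} at $p$. The second is \eqref{eq:maj} at $\zeta(\tau)$, for the geodesic $s\mapsto\zeta(\tau s)$ and the parameter value $0$.

\begin{lemma}\label{le:two}
We have $\|D_1v-y\|\leq tf'(t)-f(t)$ and $\|y-v\|\leq f(t)+t$.
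\end{lemma}
\begin{proof}
Since $X(p_*)=0$ and $\zeta'(\tau)=P_{\zeta,0,\tau}v$, integration of \eqref{eq:der} yields $y=\int_0^1D_\tau v\,d\tau$. Therefore
\[
D_1v-y=\int_0^1(D_1-D_\tau)v\,d\tau,\qquad y-v=\int_0^1(D_\tau-I)v\,d\tau.
\]
Now apply \eqref{eq:D} and $t\int_0^1f'(\tau t)\,d\tau=f(t)$.
\end{proof}

\begin{lemma}\label{le:step}
If $t\leq t_0$, then $\nabla X(p)$ is invertible, and every $S\in T_p\M$ with $\|X(p)+\nabla X(p)S\|\leq\theta\|X(p)\|$ satisfies
\[
d(p_*,\exp_pS)\leq K_{p_*}\left[g(t)+\vartheta\right]t.
\]
\end{lemma}
\begin{proof}
Put $a:=-f'(t)\geq|f'(t_0)|>0$. By \eqref{eq:D} we have $\|D_1-I\|\leq1-a$, so $\|D_1z\|\geq a\|z\|$ for all $z$. In particular $D_1$ is invertible, and so is $\nabla X(p)$.

The second bound of Lemma~\ref{le:two} and Proposition~\ref{pr:f}(i) give $\|y\|\leq2t+f(t)\leq(2-a)t$. Let $s:=P_{\zeta,1,0}S$. Then $y+D_1s=A^{-1}P_{\zeta,1,0}[X(p)+\nabla X(p)S]$ and $\|X(p)\|=\|Ay\|$, so
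\[
\|y+D_1s\|\leq\theta\cond(A)\|y\|\leq\theta\cond(A)\,(2/a-1)\,at\leq\vartheta at,
\]
where the last step uses \eqref{eq:tol}. The first bound of Lemma~\ref{le:two} and \eqref{eq:g} give $\|D_1v-y\|\leq g(t)at$. Adding the two estimates,
\begin{equation}\label{eq:key}
a\|s+v\|\leq\|D_1(s+v)\|\leq\|D_1v-y\|+\|y+D_1s\|\leq a\left[g(t)+\vartheta\right]t.
\end{equation}

Finally, let $w:=-\zeta'(1)$, so that $\exp_pw=p_*$ and $\|w\|=t<r_{p_*}$. By \eqref{eq:key} and Proposition~\ref{pr:f}(ii),
\[
\|S-w\|=\|s+v\|\leq[g(t)+\vartheta]\,t\leq t<r_{p_*}.
\]
Hence Definition~\ref{def:K} gives $d(p_*,\exp_pS)\leq K_{p_*}\|S-w\|$, and the lemma follows.
\end{proof}

\section{The Newton sequence}\label{sec:seq}
\begin{proof}[\bf Proof of Theorem~\ref{th:main}]
Since $t_0<\rho$, Proposition~\ref{pr:f}(ii) shows that
\[
c:=\max_{0\leq t\leq t_0}K_{p_*}\left[\lambda g(t)+\vartheta\right]<1.
\]
Suppose that $p_k$ is defined and $t_k\leq t_0$. By Lemma~\ref{le:step}, an admissible step exists, for instance $-\nabla X(p_k)^{-1}X(p_k)$. As $\lambda\geq1$, the same lemma shows that every admissible step satisfies \eqref{eq:rate}, whence $t_{k+1}\leq ct_k\leq t_0$. By induction, the sequence is well defined, stays in $B_r(p_*)$ and converges $Q$-linearly to $p_*$.

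Under {\bf h3}, Proposition~\ref{pr:f}(iii) gives $g(t_k)\leq g(t_0)t_k/t_0\leq g(t_0)$, so \eqref{eq:rate} implies \eqref{eq:rate2}.

If $X(p)=0$ at a point with $0<t=d(p_*,p)<\sigma$, then $y=0$ in Lemma~\ref{le:two}. Its second bound becomes $t\leq f(t)+t$, contrary to Proposition~\ref{pr:f}(i). This proves uniqueness.
\end{proof}

\section{Special cases}\label{sec:spec}
We list the constants of Theorem~\ref{th:main} for the two majorant functions considered in \cite{BF}. Put $b:=(1/K_{p_*}-\vartheta)/\lambda$. In both cases $g$ is increasing, and the radius is found by solving $g(t)=b$.

\subsection{Convergence under a H\"older-like condition}
Suppose that \eqref{eq:maj} holds with right-hand side $L(1-\tau^\mu)d(p_*,p)^\mu$, where $L>0$ and $0<\mu\leq1$. This corresponds to $f(t)=Lt^{\mu+1}/(\mu+1)-t$, which satisfies {\bf h1} and {\bf h2}, and also {\bf h3} if $\mu=1$. Here $\sigma=\min\{\kappa,[(\mu+1)/L]^{1/\mu}\}$ and
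\[
g(t)=\frac{\mu Lt^\mu}{(\mu+1)(1-Lt^\mu)},\qquad
r=\min\left\{\kappa,\left[\frac{b(\mu+1)}{L(\mu+b(\mu+1))}\right]^{1/\mu},r_{p_*}\right\}.
\]
Condition \eqref{eq:tol} reads $0\leq\cond(\nabla X(p_*))\theta\leq\vartheta(1-Lt_0^\mu)/(1+Lt_0^\mu)$. When $\mu=K_{p_*}=1$, passing from $\lambda=1+\vartheta$ to $\lambda=1$ raises the middle term in $r$ from $2(1-\vartheta)/[L(3-\vartheta)]$ to $2(1-\vartheta)/[L(3-2\vartheta)]$.

\subsection{Convergence under a condition of Smale type}
Suppose that \eqref{eq:maj} holds with $R=1/\gamma$ and $f(t)=t/(1-\gamma t)-2t$, where $\gamma>0$. This is the majorant used in \cite[Section~6.2]{BF} for analytic vector fields under Smale's condition, and it satisfies {\bf h1}--{\bf h3}. Here $\sigma=\min\{\kappa,1/(2\gamma)\}$ and
\[
g(t)=\frac{\gamma t}{2(1-\gamma t)^2-1},\qquad
r=\min\left\{\kappa,\frac{4b+1-\sqrt{8b^2+8b+1}}{4b\gamma},r_{p_*}\right\}.
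\]
Condition \eqref{eq:tol} reads $0\leq\cond(\nabla X(p_*))\theta\leq\vartheta[2(1-\gamma t_0)^2-1]$.

\section{Final remarks}\label{sec:fin}
Bittencourt and Ferreira close their paper by asking for a convergence radius that does not depend on the injectivity radius. The proof above never inverts the exponential map, and it uses $r_{p_*}$ only to stay within the range of Definition~\ref{def:K}. For any $\ell\in(0,\infty)$, let $K(\ell)$ be the constant obtained by writing $\ell$ for $r_{p_*}$ in that definition. It is finite, since it is bounded by the maximum of $\|d(\exp_q)_u\|$ on the compact set of pairs $(q,u)$ with $d(p_*,q)\leq\ell$ and $\|u\|\leq2\ell$. Theorem~\ref{th:main} therefore holds, with the same proof, when $r_{p_*}$ and $K_{p_*}$ are replaced throughout by $\ell$ and $K(\ell)$, even if $\ell>r_{p_*}$. The price of a larger $\ell$ is that $K(\ell)$ may increase.

\end{document}
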